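# The exact instability threshold for Lipschitz algorithms seeking approximate equilibria of large complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian model of Ben Arous, Fyodorov and Khoruzhenko in its complex phase $0<m<1$, with potentiality $0<\tau<1$. We ask how few unstable directions an approximate equilibrium can have if it is found by an algorithm that depends on the interactions in a Lipschitz way. For every smooth covariance of the model we determine this threshold exactly, as the value of a four-dimensional control problem with rational coefficients, by giving an algorithm and a matching lower bound. The threshold is always positive. In a range of parameters containing the whole phase of relative instability, we find its infimum over covariances in closed form. This infimum does not depend on $m$, and behaves as $\sqrt3(1-\tau)^3/32\pi$ in the gradient limit.

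**Significance.** Stable and nearly stable equilibria can be exponentially numerous on average and still be out of reach. We locate the boundary between the equilibria that Lipschitz algorithms can approximate and those they cannot.

*complex systems | instability index | algorithmic threshold | random matrices*

---

In 1972 May [1] showed that an equilibrium of a large randomly coupled system loses stability once the coupling is strong enough. In the nonlinear model of Fyodorov and Khoruzhenko [2], the same threshold marks the appearance of exponentially many equilibria. Ben Arous, Fyodorov and Khoruzhenko [3] sorted these by their *instability index*, the fraction of unstable directions. They found a phase of relative instability, in which stable equilibria are exponentially abundant on average. They also found many equilibria of very small index outside that phase, and suggested that these might trap the dynamics. Typical counts have since been obtained rigorously in a spherical analogue [4], and by replicas in the original model [5].

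A count does not say which equilibria can be found. For random energy landscapes, the energy attainable by Lipschitz algorithms is known in many cases [6–9]. Strictly stable optima are hard to find in the Sherrington–Kirkpatrick model [10]. For systems of independent random polynomial equations, Montanari and Subag [11] determined the smallest attainable residual. These results do not give the stability of the solutions that can be found when the field has both a gradient and a solenoidal part.

Here we answer that question for the model of ref. [3], for Lipschitz algorithms and approximate equilibria. The answer shows how far the abundance results of ref. [3] can be made constructive.

### Model assumptions

After rescaling space and time, the model reads
$$\dot x=F(x):=-mx+f(x),\qquad f_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij},\qquad x\in\mathbb R^N. \tag{1}$$
The fields $V$ and $A_{ij}=-A_{ji}$, $i<j$, are independent, centred and Gaussian. The covariance of $V$ is
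$$N\int\omega^{-2}e^{-\omega|x-y|^2/2N}\,\nu_V(d\omega),$$
and that of each $A_{ij}$ is the same with $\nu_A$ in place of $\nu_V$. The measures $\nu_V,\nu_A$ on $(0,\infty)$ have masses $\tau$ and $1-\tau$, and finite moments of every order $\ge-2$. They do not depend on $N$. Throughout, $0<m<1$ and $0<\tau<1$. Put
$$C(q)=\int\omega^{-1}e^{-\omega q}\,(\nu_V+\nu_A)(d\omega),\qquad K(q)=\int e^{-\omega q}\,\nu_V(d\omega),$$
$$w=-C',\qquad w_1=C'',\qquad K_1=-K',\qquad K_2=K''.$$
Then $w(0)=1$, $K(0)=\tau$ and $K<w$.

Let $z(x)=-N^{-1}\operatorname{div}F(x)$ and
$$\alpha(y)=\pi^{-1}\big(\arccos y-y\sqrt{1-y^2}\big),$$
extended by constants outside $[-1,1]$. We call $\alpha\big(z(x)/(1+\tau)\big)$ the *index* of the point $x$. By Proposition 2 below, with high probability this is the true fraction of unstable directions, up to $o(1)$, at every equilibrium. The same holds at any point of norm $O(\sqrt N)$ after a small random displacement.

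An *$L$-Lipschitz algorithm* takes the independent standard Gaussian coordinates of $(V,A)$ and a Gaussian seed, and returns a point $x$. It must be $L$-Lipschitz from $\ell^2$ to $\mathbb R^N$, with $L$ independent of $N$. Up to events of vanishing probability, examples include the flow of Eq. 1 run for a bounded time, and a bounded number of gradient steps for $|F|^2$.

We call a value $z$ *reachable* if, for every $\eta>0$, some Lipschitz algorithm achieves
$$|F(x)|\le\eta\sqrt N,\qquad |z(x)-z|\le\eta$$
with probability tending to one.

### Reachable equilibria and their unstable directions

A *state* is a quadruple $(t,q,B,z)$. Its entries represent the fraction of the field revealed, the scale at which the field is smoothed, the squared residual per coordinate, and the current value of $z$. Given a state, $\beta\in\mathbb R$ and $p>0$, evaluate $C,w,K,\dots$ at $q$ and set
$$\Omega=tw+p,\qquad c=\frac{\beta tK_1/(2p)-z}{\Omega+tK},\qquad d=p\Big(c^2-\frac1\Omega\Big),$$
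$$\Lambda=t\Big[\frac{w_1B+\beta^2K_2/4}{p}-\beta K_1c\Big]-pd,\qquad \Xi=Cd+\frac{wB+\beta^2K_1/4}{p}-\beta Kc. \tag{2}$$
Let $p_*$ be the largest positive zero of $\partial\Lambda/\partial p$, or $0$ if there is none.

A Lipschitz path of states $s\mapsto(t,q,B,z)$ is *admissible* if:

- $t$ is nondecreasing, $q$ is nonincreasing and $B\ge0$;
- it starts with $t=0$, $z=m$, and ends with $t=1$, $q=B=0$;
- for almost every $s$,
$$-\dot B+\beta\dot z\le-\dot q\,\Lambda+\dot t\,\Xi\qquad\text{for all }\beta\in\mathbb R,\ p>p_*. \tag{3}$$

Let $\mathcal Z$ be the set of final values of $z$ on admissible paths.

**Theorem 1.** *(a) Every $z\in\mathcal Z$ is reachable.*

*(b) For every $\varepsilon>0$ there is $\eta>0$ such that, for every $L$ and every sequence of $L$-Lipschitz algorithms,*
$$\Pr\big\{|F(x)|\le\eta\sqrt N,\ \operatorname{dist}(z(x),\mathcal Z)>\varepsilon\big\}\to0 .$$

The threshold index is therefore
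$$\alpha_{\rm alg}=\alpha\big(\sup\mathcal Z/(1+\tau)\big).$$
In particular, for each $\varepsilon>0$ there is $\eta>0$ such that a Lipschitz algorithm has vanishing probability of coming within $\eta\sqrt N$ of an exact equilibrium of index below $\alpha_{\rm alg}-\varepsilon$.

The control problem has explicit consequences. Let $h(u)=u-1-\ln u$, and let $\delta_*\in(0,1)$ be the unique solution of
$$h(\delta_*)=\tau\,h(1/\delta_*).\qquad\text{Put}\quad y_*=\frac{\delta_*+\tau}{(1+\tau)\sqrt{\delta_*}},\qquad Y(\delta)=\frac{(\delta+\tau)\ln(1/\delta)}{(1+\tau)(1-\delta)}. \tag{4}$$
The function $Y$ has its minimum $y_*^2<1$ at $\delta_*$.

**Theorem 2.** *(a) Define $q_L$ by $w(q_L)=m^2$. Then $\mathcal Z$ contains $(1+\tau)y_0$, where*
$$y_0=\frac1m\exp\Big(-\int_0^{q_L}\frac{w_1}{w+K}\,dq\Big).$$
*If $\nu_V$ and $\nu_A$ are proportional, then $y_0=m^{(1-\tau)/(1+\tau)}$.*

*(b) For all covariances, $\alpha_{\rm alg}\ge\alpha\big(\sqrt{Y(\max\{\delta_*,m^2\})}\big)>0$.*

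*(c) If $m^2<\delta_*$, then*
$$\inf_{\nu_V,\nu_A}\alpha_{\rm alg}=\alpha(y_*).$$
*The condition $m^2<\delta_*$ holds throughout the phase of relative instability.*

For example, $\alpha(y_*)\approx0.116$ at $\tau=0.1$, and $\alpha(y_*)\approx0.0054$ at $\tau=0.5$. Expanding $Y$ near $\delta=1$ gives $1-y_*\sim\frac3{32}(1-\tau)^2$, so
$$\alpha(y_*)\sim\frac{\sqrt3}{32\pi}(1-\tau)^3\qquad(\tau\to1).$$

### Discussion

Lipschitz algorithms can find approximate equilibria everywhere in the complex phase, but only unstable ones. As $m\to0$ at fixed $\tau$, the complexity exponent of stable equilibria in ref. [3] diverges, while the bound in Theorem 2(c) does not move. Entering the phase of relative instability thus brings no stable equilibrium within reach.

Our algorithms produce arbitrarily small residuals. We do not prove that an exact equilibrium lies near their output. Our lower bounds concern Lipschitz algorithms, so they cover the dynamics only on bounded time intervals. They do not cover all polynomial-time algorithms.

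### Materials and Methods

We reveal the field along a Brownian path and follow the conditional mean of the algorithm's output. The field is smoothed at the scale of the remaining conditional variance. Itô's formula then shows that the residual and the divergence change at rates that are quadratic in the algorithm's response. Optimising this quadratic form gives Eq. 3. Conversely, the optimal responses can be implemented step by step.

Several ideas are borrowed. Descent along the edge of a Hessian spectrum is due to Subag [6] and was adapted to equations in ref. [11]. Stochastic control descriptions of algorithmic thresholds appear in refs [7, 9], and gradually correlated disorder in ref. [8]. The proof of Theorem 2(b) uses the multiple-overlap method [12] and a volume argument for approximate critical points in the spirit of ref. [13].

---

# Supplemental Information

Constants $C_0$ depend on the model and on the radii below, but not on $N$ or $L$.

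## 1. Uniform estimates

Let $W_t$ be a Brownian motion in the Gaussian coordinates, with $W_1$ the given input. Let $f_t$ be the field built from $W_t$, and put
$$f_t^q=e^{q\Delta/2}f_t,\qquad F_t^q=f_t^q-mx,\qquad z_t^q=-N^{-1}\operatorname{div}F_t^q .$$
We omit $t$ when $t=1$.

At a point $x$, and for a unit vector $e$, let $X,\mathsf G,\mathsf H$ be the traceless parts of
$$\nabla f_t^q,\qquad \sqrt N\,\nabla^2\langle e,f_t^q\rangle,\qquad N\nabla^2z_t^q .$$
The Jacobian is $J=X-z_t^q$.

The $\omega$-component of each potential has spectral law $\mathcal N(0,\omega I/N)$, and smoothing multiplies its spectral density by $e^{-q|k|^2}$. Taking spectral moments gives, for $i\neq j$ and up to $o(1)$,
$$N\mathbb EX_{ij}^2=tw,\quad N\mathbb EX_{ij}X_{ji}=tK,\quad N\mathbb E\mathsf G_{ij}^2=tw_1,\quad N\mathbb E\mathsf H_{ij}^2=tK_2,\quad N\mathbb E\mathsf H_{ij}X_{ij}=tK_1. \tag{5}$$
The row and column of $\mathsf G$ in the direction $e$ are excepted. By parity, $\mathsf G$ is independent of $(X,\mathsf H)$. The *free model* is the semicircular system with the covariances in Eq. 5. We write $\operatorname{tr}$ for its normalised trace, and $\operatorname{Tr}$ for the matrix trace.

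Let $U_0,U_1,U_2$ be the linear maps sending the Gaussian coordinates to $f^q(x)$, $\sqrt N\,\nabla f^q(x)^Te$ and $N\nabla z^q(x)$. The same computation gives
$$U_0U_0^T=C,\quad U_1U_1^T=w,\quad U_2U_2^T=K_1,\quad U_0U_2^T=K,\quad U_1U_0^T=U_1U_2^T=0, \tag{6}$$
up to $o(1)$ in norm and a bounded term of rank one.

**Proposition 1.** *Fix $R$ and $q_0$. With probability tending to one, the following hold uniformly in $t\le1$, $q\le q_0$, $|x|\le R\sqrt N$ and $e$.*

*(a) $\|\nabla^j\Delta^if_t^q(x)\|\le C_0N^{(1-j)/2}$ for $i,j\le3$. The same bound holds for the gradient part alone.*

*(b) The normalised trace of any fixed polynomial in $X,X^T,\mathsf G,\mathsf H$ is within $o(1)$ of its value in the free model.*

*Moreover, for $R$ large, no point outside this ball has $|F(x)|\le\sqrt N$.*

*Proof.* Tested on unit vectors, the tensor in (a) has variance $O(N^{-j})$. The parameter set has metric entropy $O(N\ln(1/\varepsilon))$. The Dudley and Borell–TIS inequalities give (a), and also a modulus of continuity in $t$ that is uniform in $N$. Covering space by translates of the ball gives $|f(x)|\le C_0\sqrt{N\ln(2+|x|/\sqrt N)}$ everywhere, which proves the last claim.

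At fixed parameters, the traces in (b) converge by the asymptotic freeness of Gaussian matrices. Project the matrices onto a large operator-norm ball. The traces are then $O(1/N)$-Lipschitz in the Gaussian coordinates, so a fixed deviation has probability at most $e^{-cN^2}$. A net of size $e^{O(N)}$ and part (a) give uniformity. ∎

Since $N\nabla z$ is minus the Laplacian of the gradient part of $f$, part (a) also controls the derivatives of $z$.

**Proposition 2.** *With probability tending to one, the fraction of eigenvalues of $\nabla F(x)$ with positive real part is $\alpha(z(x)/(1+\tau))+o(1)$ at every equilibrium. The same holds at $x+\eta\zeta$, where $x$ is any random point with $|x|\le R\sqrt N$, $\eta>0$ is fixed, and $\zeta$ is an independent standard Gaussian vector.*

*Proof.* For the real elliptic ensemble, the empirical spectrum leaves a given weak neighbourhood of the elliptic law with probability at most $e^{-cN^2}$ [14]. Our $X$ is the traceless part of such a matrix, with parameters perturbed by $O(1/N)$. This perturbation has a likelihood ratio bounded in $L^2$, so the same bound holds for $X$.

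By the Kac–Rice formula [2, 3], the mean number of exceptional equilibria is $m^{-N}\mathbb E\big[|\det J|\,\mathbf 1_{\rm exceptional}\big]$, which tends to zero. By Fubini's theorem, the exceptional points in a ball of radius $O(\sqrt N)$ have mean volume at most $e^{-c'N^2}$. This gives the second claim. ∎

## 2. Rates of change and their optimisation

Let $t=t(s)$, and write $dW_t=\sqrt{\dot t}\,d\widetilde W_s$. Consider a martingale $dx=D\,d\widetilde W_s$. Put $Q=DD^T$ and $v=N^{-1}\operatorname{Tr}Q$, and let $\dot q=-v$. Define
$$b=F_t^q(x),\qquad B=|b|^2/N,\qquad z=z_t^q(x),\qquad e=b/|b|.$$
Apply the Itô–Wentzell formula. Since $\partial_q=\Delta/2$, the change in $q$ cancels the trace parts of the second-order terms. The drifts are
$$\begin{aligned}
\dot B&=N^{-1}\Big[\|JD+\sqrt{\dot t}\,U_0\|_{\rm HS}^2+2\sqrt{B\dot t}\operatorname{Tr}DU_1^T+\sqrt B\operatorname{Tr}\mathsf GQ\Big],\\
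\dot z&=N^{-1}\Big[\sqrt{\dot t}\operatorname{Tr}DU_2^T+\tfrac12\operatorname{Tr}\mathsf HQ\Big].
\end{aligned}\tag{7}$$
The terms containing $U_1$ and $U_2$ are the covariations of $x$ with the newly revealed field. On the event of Proposition 1,
$$|\dot B|+|\dot z|\le C_0(\dot t+v),$$
and the martingale parts of $B$ and $z$ have quadratic variation $O((1+\|D\|^2)/N)$ per unit time.

Put
$$M=-J^TJ-\sqrt B\,\mathsf G+\tfrac\beta2\mathsf H,\qquad T=-J^TU_0-\sqrt B\,U_1+\tfrac\beta2U_2 .$$
Then Eq. 7 gives
$$-\dot B+\beta\dot z-\lambda v=N^{-1}\Big[\operatorname{Tr}D^T(M-\lambda)D+2\sqrt{\dot t}\operatorname{Tr}D^TT-\dot t\,\|U_0\|_{\rm HS}^2\Big]. \tag{8}$$
Let $\lambda_{\max}$ be the top of the spectrum of $M$ in the free model. It depends continuously on the state and on $\beta$. For $\lambda>\lambda_{\max}$ write $\mathcal R=(\lambda-M)^{-1}$. In the free model, the right side of Eq. 8 is maximised by $D=\sqrt{\dot t}\,\mathcal RT$. By Eq. 6, the maximum is $\dot t$ times
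$$-C+\operatorname{tr}\mathcal R\Big(CJ^*J-\tfrac{\beta K}2(J+J^*)+wB+\tfrac{\beta^2K_1}4\Big). \tag{9}$$

**Proposition 3.** *The map $\lambda\mapsto p=1/\operatorname{tr}\mathcal R$ is a bijection from $(\lambda_{\max},\infty)$ onto $(p_*,\infty)$, with inverse $\Lambda$. The expression in Eq. 9 equals $\Xi$.*

*Proof.* Let
$$Z=\begin{pmatrix}\lambda&-z\\-z&-1\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}\sqrt B\,\mathsf G-\frac\beta2\mathsf H&X^*\\X&0\end{pmatrix}.$$
By the Schur complement formula, $Z+\mathbf X$ is invertible. Taking the trace of each block of its inverse gives
$$\mathcal G=\begin{pmatrix}1/p&c\\c&d\end{pmatrix},\qquad c=\operatorname{tr}\mathcal RJ^*,\quad d=-1+\operatorname{tr}J\mathcal RJ^* .$$
A matrix-valued semicircular element satisfies $\mathcal G^{-1}=Z-(\mathrm{id}\otimes\operatorname{tr})(\mathbf X\mathcal G\mathbf X)$ when $\operatorname{Im}Z>0$ [15]. By continuity this holds here too. Using Eq. 5, its three entries read
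$$-\frac1{\det\mathcal G}=\Omega,\qquad c(\Omega+tK)=\frac{\beta tK_1}{2p}-z,$$
$$\lambda=t\Big[\frac{w_1B+\beta^2K_2/4}{p}-\beta K_1c+wd\Big]-\Omega d .$$
Thus $c$ and $d$ agree with Eq. 2, $\lambda=\Lambda$, and Eq. 9 equals $\Xi$.

We identify the range as in ref. [16]. The function $p(\lambda)$ increases to infinity, and $\partial_p\Lambda>0$ on its range. Suppose this range began above $p_*$. Inverting $\Lambda$ would continue $\operatorname{tr}\mathcal R$ across $\lambda_{\max}$ as a real analytic function. By Stieltjes inversion there would be no spectrum at $\lambda_{\max}$, a contradiction. ∎

## 3. Every algorithm follows an admissible path

*Proof of Theorem 1(b).* By Proposition 1 we may project the output onto the ball of radius $R\sqrt N$. Let $x_t$ be its conditional mean given $W_t$. By the Clark–Ocone formula, $dx_t=D_t\,dW_t$ with $\|D_t\|\le L$.

The quantity $\int_0^1v\,dt$ differs from $|x_1-x_0|^2/N$ by a vanishing martingale, and the latter concentrates. We can therefore choose a deterministic starting value $q_0\le R^2+1$ such that $q_t=q_0-\int_0^tv$ ends in $[0,o(1)]$ with high probability. The process $(t,q,B,z)$ then starts with $t=0$ and $z=m$. It ends within $o(1)$ of
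$$\big(1,\ 0,\ |F(x_1)|^2/N,\ z(x_1)\big).$$

Fix $\beta$, and consider states with $\lambda_{\max}\le\lambda-2\varepsilon'$ for some fixed $\varepsilon'>0$. By Proposition 1(b), only $o(N)$ eigenvalues of $M$ exceed $\lambda-\varepsilon'$. Since $\|D\|\le L$, their eigenspace contributes $o(1)$ to Eq. 8. On its orthogonal complement we complete the square. Propositions 1(b) and 3 give
$$-\dot B+\beta\dot z\le\lambda v+\Xi+o(1), \tag{10}$$
uniformly over these states.

Suppose the claim fails for some $\varepsilon$. For each $\eta$ we can then take $N$ very large and choose a realisation with the following properties: $|F(x_1)|\le\eta\sqrt N$, $\operatorname{dist}(z(x_1),\mathcal Z)>\varepsilon$, and all martingale terms and errors above are as small as we wish.

Parametrise these paths by $s=t+q_0-q$. Their lengths and drifts are now bounded independently of $L$. As $\eta\to0$, a subsequence converges uniformly to a Lipschitz path with the required endpoints.

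Eq. 10, integrated over short intervals, passes to the limit. Differentiating, and using a countable dense set of pairs $(\beta,\lambda)$, gives Eq. 3. So the limit path is admissible. It ends at distance at least $\varepsilon$ from $\mathcal Z$, which is a contradiction. ∎

## 4. Every admissible path is followed by an algorithm

A *control* is an operator $D=\sum_{i=0}^3A_iU_i$. Here the $A_i$ are real polynomials in $X,X^T,\mathsf G,\mathsf H$, and $U_3$ reads $N$ fresh seed coordinates.

By Proposition 1 and Eq. 6, the rates $(v,\dot B,\dot z)$ of a control have deterministic limits. The limits of $v$ and $\dot z$ do not depend on $B$ or $z$. The limit of $\dot B$ has the form
$$r(z)+r'\sqrt B,$$
where $r$ is quadratic and all coefficients are bounded by $C_0(\dot t+v)$. Replacing $e$ by $-e$ in the control changes only the sign of $r'$.

*Proof of Theorem 1(a).*

*Step 1: admissible velocities are realised by controls.* Fix a state and $\dot t$. Let $\mathcal S$ be the closure of the set of rate triples, enlarged by allowing $\dot B$ to increase.

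The rates are affine in $(A_0,A_1,A_2,Q)$. The only constraint is that $Q$ dominate the covariance generated by $A_0,A_1,A_2$, since $A_3$ can approximate the square root of the difference. This constraint is convex, so $\mathcal S$ is convex.

Consider the functional $-\dot B+\beta\dot z-\lambda v$ on $\mathcal S$. If $\lambda>\lambda_{\max}$, its supremum is $\dot t\,\Xi$, by polynomial approximation of $\mathcal R$. If $\lambda<\lambda_{\max}$, its supremum is infinite: take $A_3$ to be a large multiple of a polynomial concentrated at the top of the spectrum of $M$.

Any point outside $\mathcal S$ is strictly separated from it by a linear functional. Adding a small multiple of a functional of the first kind, we may assume that the separating functional has the form above with $\lambda>\lambda_{\max}$. Hence every triple $(-\dot q,\dot B,\dot z)$ satisfying Eq. 3 lies in $\mathcal S$.

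*Step 2: choice of controls.* Fix an admissible path and $\eta>0$. For almost every $s$, Step 1 gives a control with $r'\le0$ that matches $-\dot q$ and $\dot z$ to within $\eta$. Its rate for $B$ is at most $\dot B+\eta$.

By Lebesgue differentiation and the Vitali covering theorem, we can partition the parameter range into finitely many intervals shorter than $\eta^2$, as follows. Apart from exceptional intervals of total length at most $\eta$, each interval carries one control. That control matches the increments of the path in the same sense, to within $O(\eta)$ per unit length. On exceptional intervals we use $D=0$.

*Step 3: the algorithm.* The algorithm uses its seed to sample the Brownian bridge ending at $W_1$. It starts at $x=0$ and lets $(t,q)$ interpolate the given path linearly between partition points. It takes steps
$$x\mapsto x+D\,\Delta\widetilde W$$
of small fixed duration $\Delta s$. In place of $b/|b|$ it uses the unit vector $e$ along $b+\eta\zeta$, with $\zeta$ a fresh Gaussian vector. This changes Eq. 7 by $O(\eta)$. So does a mismatch of size $\eta$ between $v$ and $-\dot q$.

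Expand each step by Taylor's formula. Apply Proposition 1(a) to the current field and to its rescaled increment. The remainders in $B$ and $z$ are $O(\Delta s^{3/2})$. Given the past, the other terms are linear and quadratic forms in fresh Gaussian variables, with fluctuations $O(N^{-1/2})$. Their means are $\Delta s$ times the rates in Eq. 7. In the same way $|x|^2/N$ grows at rate $v$, so $x$ stays in a fixed ball.

Choose $\Delta s$ small enough. The algorithm's $z$ then stays within $O(\eta)$ of the path's $z$. Now compare the two values of $B$ on a nonexceptional interval.

- If the algorithm's $B$ starts above the path's, then $r'\le0$ implies that the excess grows by at most $O(\eta)$ per unit length.
- Otherwise, the excess at the end of the interval is at most a constant times its length.

The exceptional intervals add $O(\eta)$. So the final value of $B$ is $O(\eta)$, at $t=1$ and $q=0$.

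*Step 4: the Lipschitz property.* Restrict the inputs to the convex set on which the derivative bounds hold and the seed vectors have norm $O(\sqrt N)$. Project the iterates onto the ball. In the definition of $e$, divide by $\max\{|b+\eta\zeta|,\eta\sqrt N/2\}$. With high probability these changes have no effect.

A unit change in the Gaussian coordinates changes $\nabla^j\Delta^if_t^q$ by $O(N^{-j/2})$. So does a unit change in $x$. Each step therefore has a Lipschitz constant independent of $N$, and the number of steps is bounded. Kirszbraun's theorem extends the map to all inputs. ∎

## 5. An explicit admissible path

Here and in Section 7 we take $s=-q$ and verify Eq. 3 for all $p>0$. Put $\chi=\beta tK_1/2$. The Cauchy–Schwarz inequality gives $K_1C\ge K^2$ and $K_2K\ge K_1^2$.

*Revealing the field.* For $q$ decreasing from $q_L+C(q_L)/m^2$ to $q_L$, take
$$t=\frac{C(q_L)+m^2(q_L-q)}{C(q)},\qquad B=0,\qquad z=m+\frac{tK}m .$$
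Convexity of $C$ gives $t\le1$. Also $\dot t=(m^2-tw)/C\ge0$, so $t$ increases from $0$ to $1$.

Let $g=c+1/m$. The definition of $c$ gives $\chi/p-tKg=c\Omega+m$. Hence
$$\begin{aligned}
\Lambda+\dot t\,\Xi-\beta\dot z
&=\frac{\beta^2(tK_2+\dot tK_1)}{4p}-\beta(tK_1+\dot tK)g+(m^2-\Omega)d\\
&\ge\frac{\chi^2}{tKp}-2\chi g-(m^2-tw)\,p\,g^2+(m^2-\Omega)d\\
&=p\Big[(c\Omega+m)^2\Big(\frac1{tK}-\frac1\Omega\Big)+t(w-K)g^2\Big]\ \ge0 .
\end{aligned}$$

*Descent at $t=1$.* Put
$$\gamma=\frac z{w+K},\qquad \rho=\frac1w-\gamma^2,\qquad K_\perp=K_2-\frac{2K_1^2}{w+K}>0 .$$
Substituting $\chi/p=(w+K)(c+\gamma)+pc$ into Eq. 2 gives
$$\Lambda=\beta K_1\gamma+\frac{w_1B+\beta^2K_\perp/4}{p}+p^2\Big[\Big(1+\frac{2p}{w+K}\Big)c^2+2c\gamma+\frac1\Omega\Big].$$
Minimise the bracket over $c$ and use $K\le w$. The bracket is then at least $\rho w/(w+p)$. Optimising over $\beta$, we see that Eq. 3 holds whenever
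$$-\dot B+\frac{(\dot z-K_1\gamma)^2}{K_\perp}\,p\ \le\ \frac{w_1B}p+\frac{\rho w\,p^2}{w+p}\qquad\text{for all }p>0. \tag{11}$$

In particular, the *plain descent* $B=0$, $\dot z=K_1\gamma$ is allowed as long as $\rho\ge0$. Along it,
$$\dot\gamma=-\frac{\gamma w_1}{w+K},$$
so $w\gamma^2$ decreases and $\rho\ge0$ persists. At $q_L$ we have $\gamma=1/m$ and $\rho=0$. Integrating down to $q=0$ proves Theorem 2(a). ∎

## 6. A bound valid for all covariances

The function $Y'$ has the sign of $h(\delta)/h(1/\delta)-\tau$. The ratio of the derivatives of $h(\delta)$ and $h(1/\delta)$ is $\delta$. By the monotone l'Hôpital rule, $h(\delta)/h(1/\delta)$ therefore increases from $0$ to $1$ on $(0,1)$. So $Y$ decreases on $(0,\delta_*)$ and then increases to $Y(1^-)=1$. The equation $Y'(\delta_*)=0$ reads
$$\ln\frac1{\delta_*}=\frac{(\delta_*+\tau)(1-\delta_*)}{(1+\tau)\delta_*}, \tag{12}$$
and gives $Y(\delta_*)=y_*^2$.

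Put
$$\Phi(z)=\frac{z^2}{2(1+\tau)}-\frac12,\qquad S(\delta,z)=\Phi(z)+\frac12-\frac12\ln\delta-\frac{z^2}{2(\delta+\tau)} .$$
Then $S\ge0$ exactly when $z^2\le(1+\tau)^2Y(\delta)$. Theorem 2(b) follows from Theorem 1(a) and the next statement.

**Proposition 4.** *If $z$ is reachable and $m^2\le\delta<1$, then $S(\delta,z)\ge0$.*

*Proof.* Suppose $S<0$. We choose a large integer $n$, and then small constants $\varepsilon,\varrho,\sigma,\eta$, in that order. Take an algorithm of accuracy $\eta$ with outputs in the ball of radius $R\sqrt N$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$.

*Step 1: an approximate equilibrium carries volume.* The Brown measure of $X$ in the free model is uniform on the ellipse [17]. Thus, as $\varrho\to0$, the quantity $\frac12\operatorname{tr}\ln(J^*J+\varrho^2)$ decreases to the logarithmic potential of that law. This potential is at most $\Phi(z)$ [3].

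Around a successful output $x$, consider the ellipsoid
$$|(J^TJ+\varrho^2)^{1/2}u|\le\sigma\sqrt N .$$
On it, $|u|\le\sigma\sqrt N/\varrho$ and $|F(x+u)|\le(\sigma+\eta+C_0\sigma^2/\varrho^2)\sqrt N$. Computing its volume by Proposition 1(b) gives
$$\int_{\rm ellipsoid}\varphi_\sigma(F(x+u))\,du\ge e^{-N(\Phi(z)+\varepsilon)} . \tag{13}$$

*Step 2: correlated runs.* Run the algorithm on $n$ inputs with pairwise correlation $t$. By Gaussian concentration, all the distances $|x_i-x_j|^2/2N$ lie within $o(1)$ of their mean $q(t)$. The function $q(t)$ is continuous and $q(1)=0$.

Suppose first that $q(0)>C(0)/\delta$. Since $(C(0)-C(q))/q\to1$ as $q\to0$, some $t<1$ satisfies
$$C(0)-tC(q)=\delta q,\qquad q=q(t).$$
This $q$ lies in a compact subset of $(0,\infty)$ that depends only on $\delta$ and the covariance.

Let $I_n$ be the integral of $\prod_i\varphi_\sigma(F_i(x_i))$ over $n$-tuples in the ball of radius $(R+1)\sqrt N$ such that every $|x_i-x_j|^2/2N$ is within $\varepsilon$ of $q$, and every $z_i(x_i)$ is within $\varepsilon$ of $z$. By Eq. 13, with high probability
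$$I_n\ge e^{-nN(\Phi(z)+\varepsilon)}. \tag{14}$$

*Step 3: the first moment.* For one field, write $u=y-x$ and $r=|u|^2/2N$. Up to $O(1/N)$ in the coefficients,
$$\mathbb Ef(x)f(y)^T=C(r)-K(r)\frac{uu^T}N,$$
$$\operatorname{Cov}(Nz(x),f(y))=-K(r)u,\qquad \operatorname{Cov}(Nz(x),Nz(y))=NK(r).$$
For different runs these covariances are multiplied by $t$. Let $\bar x$ be the centroid of the tuple, and put
$$\Theta=\sum_i\Big[N(z_i(x_i)-m)+q^{-1}\langle x_i-\bar x,f_i(x_i)\rangle\Big].$$
For a regular simplex, $\langle x_i-\bar x,x_i-x_j\rangle=Nq$. All terms containing $K(q)$ therefore cancel in the variance, and
$$\operatorname{Var}\Theta=N\big[n\tau+(n-1)\delta+O(n^2\varepsilon)\big].$$
When $f_i(x_i)=mx_i$ and the constraints on $z_i$ hold, $\Theta=N[nz-m+O(n\varepsilon)]$.

The factors $\varphi_\sigma$ amount to adding independent noise of variance $\sigma^2$ to the vectors $f_i(x_i)$. The resulting covariance has all but $n^2$ eigenvalues at least $q\delta-O(n\varepsilon)$. The rest are at least $\sigma^2$. The set of tuples has volume at most
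$$\exp\Big\{\tfrac{nN}2\Big[\ln(2\pi eq)+O\big(\varepsilon+\tfrac{\ln n}n\big)\Big]\Big\}.$$
Tilt the Gaussian law by $e^{\theta\Theta}$ with $\theta=z/(\delta+\tau)$, and bound the tilted density by its maximum. This yields
$$\frac1{nN}\ln\mathbb EI_n\le\frac12-\frac12\ln\delta-\frac{z^2}{2(\delta+\tau)}+O\Big(n\varepsilon+\frac{\ln n}n+\sigma^2\Big)+o(1).$$
Since $S<0$, Markov's inequality contradicts Eq. 14.

*Step 4: the case $q(0)\le C(0)/\delta$.* Now the output lies within squared distance $N(C(0)/\delta+o(1))$ of its mean. Integrate $\varphi_\sigma(F)$ over a slightly larger ball about that mean, keeping only points with $|z(x)-z|\le\varepsilon$.

The variables $f(x)$ and $z(x)$ are independent. By Anderson's inequality we may centre the ball at the origin. Since $m^2\le\delta$, the mean of the integral has exponent at most
$$\frac12-\frac12\ln\delta-\frac{m^2}{2\delta}-\frac{(z-m)^2}{2\tau},$$
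up to errors that vanish with $\varepsilon$ and $\sigma$. The inequality
$$\frac{m^2}\delta+\frac{(z-m)^2}\tau\ge\frac{z^2}{\delta+\tau} \tag{15}$$
and Markov's inequality now contradict Eq. 13. ∎

The complexity exponent of stable equilibria in ref. [3] is
$$\Sigma_{st}=\frac\tau2-\ln m-\frac{(1+\tau-m)^2}{2\tau}.$$
By Eq. 15, $\Sigma_{st}\le S(m^2,1+\tau)$. So $\Sigma_{st}>0$ implies $Y(m^2)>1$, and hence $m^2<\delta_*$. This proves the last assertion of Theorem 2(c).

## 7. Covariances that attain the bound

It remains to construct, for $m^2<\delta_*$, covariances and admissible paths ending arbitrarily close to $z=(1+\tau)y_*$. The covariances will be purely gradient at coarse scales, followed by a slowly varying mixture over many finer scales.

*The mixture.* Fix a small $\eta>0$, and solve
$$\kappa'(r)=\frac{r-\kappa^2}{r(r-1)},\qquad \kappa(1+\eta)=1 .$$
Then $1\le\kappa<\sqrt r$ and $0<\kappa'<1$. Differentiation shows that
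$$\ln r-\frac{(1+\kappa)(r-1)}{r+\kappa}$$
is constant, and this constant vanishes as $\eta\to0$.

The ratio $\kappa/r$ decreases from $1/(1+\eta)$ to $0$. Define $\delta\le\tau$ by $\kappa(1/\delta)=\tau/\delta$. Comparing the conserved quantity with Eq. 12 shows that $\delta\to\delta_*$ as $\eta\to0$. In particular, $m^2<\delta$ for small $\eta$.

Let $u_1=(1+\eta)\delta$, and define
$$k(u)=\begin{cases}1,&0\le u\le\delta,\\0,&\delta<u<u_1,\\ \kappa'(u/\delta),&u_1\le u\le1,\end{cases}\qquad \mathcal K(u)=\int_0^uk .$$
Then $\mathcal K(1)=\tau$. On $[u_1,1]$ take $w=u$, $K=\mathcal K(u)$ and
$$z=\frac{\delta+\mathcal K(u)}{\sqrt\delta}. \tag{16}$$
The equation for $\kappa$ says that $\rho=k(\delta^{-1/2}-\gamma)^2>0$, with $\gamma<\delta^{-1/2}$. Hence Eq. 16 solves
$$\frac{dz}{du}=k\gamma+\sqrt{k\rho},\qquad z(u_1)=2\sqrt\delta. \tag{17}$$

*The covariances.* Let $\nu_V$ and $\nu_A$ be the images of $k(u)\,du$ and $(1-k(u))\,du$ under $u\mapsto e^{u/\varepsilon}$. Write $q=e^{-u/\varepsilon}$. As $\varepsilon\to0$, the quantity $K$, viewed as a function of $w$, converges uniformly to $\mathcal K$. Uniformly on compact subsets of $(u_1,1)$,
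$$w\to u,\qquad w_1\sim\frac\varepsilon q,\qquad K_1\sim\frac{\varepsilon k}q,\qquad K_\perp\sim\frac{\varepsilon k}{q^2}. \tag{18}$$

*The path.* Fix $\theta\in(0,1)$ and a small $\eta'>0$. The path has four stages.

1. Follow the path of Section 5 until $u=u_1+\eta'$. As $\varepsilon\to0$, it has $z=2\sqrt w$ for $m^2\le w\le\delta$, and constant $z$ for $\delta\le w\le u_1$. So it arrives at $z=2\sqrt\delta+O(\eta')$. Then raise $B$ to $\rho\varepsilon^2q$ with $t,q,z$ fixed, which Eq. 3 allows.

2. Until $u=1-\eta'$, take
$$B=\rho\varepsilon^2q,\qquad \dot z=K_1\gamma+\sqrt{\theta\rho\varepsilon K_\perp}.$$
By Eq. 18, $z$ converges to a solution of Eq. 17 with $\rho$ replaced by $\theta\rho$. For $\theta$ near $1$ and $\eta'$ small, $\rho$ stays bounded below, and $q\,\partial_q\ln\rho=O(\varepsilon)$. Put $p=\varepsilon a$ and divide Eq. 11 by $\rho\varepsilon^2$. It becomes
$$1+o(1)+\theta a\le\frac{1+o(1)}a+\frac{a^2}{1+\varepsilon a/w}.$$
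This holds for all $a>0$ once $\varepsilon$ is small. For bounded $a$, use $\theta<1$ and
$$\frac1a+a^2-1-a=\frac{(a-1)^2(a+1)}a\ge0 .$$
For large $a$, the last term exceeds $3a$.

3. Remove the residual. Write $B=\rho\varepsilon^2q\,\mathsf b$, and take
$$\dot z=K_1\gamma,\qquad -\dot B=\tfrac32\rho\varepsilon^2\mathsf b^{2/3}.$$
Eq. 11 holds for $\mathsf b\le1$ and small $\varepsilon$, because $\min_a(\mathsf b/a+a^2)=3(\mathsf b/2)^{2/3}$ and $3\cdot2^{-2/3}>\frac32$. Moreover,
$$\frac{d\mathsf b}{d\ln(1/q)}=(1+O(\varepsilon))\,\mathsf b-\tfrac32\mathsf b^{2/3}\le-\tfrac13\mathsf b^{2/3}.$$
So $B$ reaches zero while $u$ and $z$ change by only $O(\varepsilon)$.

4. Finish with the plain descent to $q=0$. This changes $z$ by $O(\eta')+o(1)$.

The resulting path is admissible. Let $\varepsilon\to0$, and then $\theta\to1$ and $\eta'\to0$. Eq. 17 is smooth near the solution in Eq. 16, so the final value of $z$ tends to $(\delta+\tau)/\sqrt\delta$. Letting $\eta\to0$ gives $(1+\tau)y_*$. Together with Theorem 2(b), this proves Theorem 2(c). ∎
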